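# Eight-Query Distinguishers and the n log n Threshold for Approximating Limited Independence by Branching Programs

Claude

*Autonomous unpublished manuscript*

**Abstract.** Krause and Lucks showed that syntactic read-$k$ branching programs of polynomial size, $k$ constant, cannot compute pseudorandom function generators. We study deterministic programs with no restriction on the way they read their input. For an absolute constant $c>0$, eight membership queries distinguish every polynomial size program of length $cn\log n$ from a truly random function with quasipolynomial ratio. The same test yields the time-space tradeoff $T=\Omega(n\log(n/S))$ for each bit of the inverse in $\mathbf F_{2^n}$, when $n/S$ is sufficiently large. This holds even for randomized programs which are correct on a random input with probability only $1/2+2^{-S}$. The bound also applies to typical members of any 8-wise independent family, and in this generality it is optimal. In particular, for every constant $A$, polynomial size programs of length $O(n\log n)$ compute an $n^A$-wise independent function on all but an $n^{-A}$ fraction of the inputs. All results are unconditional.

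**Keywords** Pseudorandomness, Branching Programs, Time-Space Tradeoffs, Limited Independence, Natural Proofs

## 1 Basic Definitions and Motivation

### 1.1 Function Generators, Distinguishing Algorithms and Limited Independence

We use the terminology of *Krause* and *Lucks* [10]. A function generator is an efficiently computable keyed family of functions $f:\{0,1\}^n\to\{0,1\}$. A **distinguishing algorithm** asks membership queries to an unknown function and then accepts or rejects. Its **advantage** on $f$ is its acceptance probability on $f$ minus its acceptance probability on a truly random function. Its **ratio** on a generator is its running time divided by its average advantage. A generator is **pseudorandom** (a PRFG) if all distinguishing algorithms have ratio $2^{n^{\Omega(1)}}$. A computational model is **cryptographically weak** if it computes no PRFG within polynomial size.

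A random function is **$K$-wise independent** if its values at any $K$ distinct inputs are independent unbiased bits. The **correlation** of $f$ and $g$ is $|\mathbf E_x(-1)^{f(x)+g(x)}|$, where $x$ is uniform. We identify $\{0,1\}^n$ with $\mathbf F_2^n$ and write $\log$ for $\log_2$.

### 1.2 Branching Programs of Bounded Length

A **branching program** is a directed acyclic graph with a start node. Each inner node queries one variable and has one outgoing edge for each answer. The sinks carry the outputs. The **size** is the number of nodes, and the **length** is the maximal number of queries made on any input. An algorithm with random access to the input bits, time $T$ and space $S\ge\log n$ yields a program of length at most $T$ and size $2^{O(S)}$. By a **randomized program** we mean a probability distribution on programs, all of which obey the stated bounds.

A program is *oblivious* if its sequence of queries does not depend on the input. It is *syntactic read-$k$* if no path in the graph, consistent or not, queries a variable more than $k$ times. Our theorems assume neither property.

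### 1.3 Motivation and Structure of the Paper

The question raised in [10] is how little hardware suffices for behaving like a random function. Theorem 4 of that paper gives a distinguishing algorithm of quasipolynomial ratio for nondeterministic syntactic read-$k$ programs, $k$ constant. It rests on the lower bound method for that model (see [7]). A fast cipher with little memory need not obey any syntactic restriction, so one would like to know the answer for general programs.

For general programs with Boolean inputs, *Beame, Jayram* and *Saks* [4] proved exponential size bounds at length $(1+\epsilon)n$, and *Ajtai* [1] did so at every linear length. *Beame, Saks, Sun* and *Vee* [5] obtained

$$T=\Omega\Big(n\sqrt{\log(n/S)/\log\log(n/S)}\Big),$$

also for randomized programs with small error. Bounds of order $n\log^2n$ are known for oblivious programs [3] and for variables ranging over large domains [6].

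The proofs in [1, 5] find a large monochromatic embedded rectangle. Their main difficulty is that the variables read during a part of the computation depend on the input. Our proof does not need to fix these sets of variables. We write the input as a random point plus three sparse random vectors, and require that each part of the computation avoids two of these vectors. This event turns out to be a cylinder intersection in the sense of [3].

In section 2 we use this observation to show that programs of length $cn\log n$ are cryptographically weak (Theorem 1). In section 3 we derive exponentially small correlation bounds and the tradeoff $T=\Omega(n\log(n/S))$ (Theorem 2, Corollary 1). In section 4 we give a matching construction (Theorem 3).

For polynomial size, the two sides combine as follows. At length $cn\log n$, programs have correlation at most $2^{-\sqrt n}$ with almost all members of any 8-wise independent family. At length $O(An\log n)$, they agree with an $n^A$-wise independent function on a $1-n^{-A}$ fraction of the inputs.

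Section 5 discusses Natural Proofs and open problems. Some standard estimations are collected in the Appendix. We have not optimized any constants.

## 2 Cryptographic Weakness of Programs of Length cn log n

In this section and the next, $k\ge1$ is an integer and

$$r=48k^2,\qquad w=\lceil kn/r\rceil,\qquad \gamma=2^{-40k},\qquad \delta=2^{-4000k}.$$

We assume $\delta n\ge1$. In particular, $rw\le 2kn$.

**Theorem 1.** *There is a polynomial time distinguishing algorithm with input parameters $n,k,s$ which asks eight nonadaptive queries and has the following property. If $2\le s\le 2^{\delta n}$, its advantage is at least $s^{-O(k^2)}$ on every function computed by a branching program of length $kn$ and size $s$.*

For polynomial size, the ratio is therefore polynomial at every linear length, and $n^{O(\log^2n)}$ up to length $n\lfloor(\log n)/8000\rfloor$.

We first describe the algorithm. For a sequence $e\in[n]^m$, let $\bar e\in\mathbf F_2^n$ be the sum of the unit vectors indexed by its entries. The parameter $m$ will be specified later.

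1. Choose $z\in\mathbf F_2^n$ and six sequences $e_g^0,e_g^1\in[n]^m$, $g=1,2,3$, uniformly and independently.
2. Query the eight points $z+\bar e_1^{\,\omega_1}+\bar e_2^{\,\omega_2}+\bar e_3^{\,\omega_3}$, $\omega\in\{0,1\}^3$.
3. Accept iff the sum of the answers is even.

This is a third order differential test (compare [11, 2]) with sparse directions. With $F=(-1)^f$, its acceptance probability is $(1+U_m(f))/2$, where

$$U_m(f)=\mathbf E\prod_{\omega\in\{0,1\}^3}F\big(z+\bar e_1^{\,\omega_1}+\bar e_2^{\,\omega_2}+\bar e_3^{\,\omega_3}\big).$$

By Lemma 4 of the Appendix, $U_m(f)\ge0$.

Put $D_g=\bar e_g^{\,0}+\bar e_g^{\,1}$. Lemma 3 of the Appendix gives, for $1\le m\le2^{-3000k}n$,

$$\Pr[D_1,D_2,D_3\text{ are linearly dependent}]\le7(8m/n)^{m/2}\le2^{-1400km}.\tag{1}$$

If the $D_g$ are linearly independent, the eight points are distinct. Hence, for such $m$, every 8-wise independent random function satisfies

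$$\mathbf E_f[U_m(f)]\le2^{-1400km}.\tag{2}$$

The analysis uses two lemmas about arbitrary decision trees $T_1,\dots,T_r$ of depth at most $w$. Let $Q_j(x)\subseteq[n]$ be the set of variables queried by $T_j$ on $x$. For a **coloring** $\pi:[r]\to\{1,2,3\}$ define

$$Q^g(x)=\bigcup_{\pi(j)=g}Q_j(x),\qquad A_g(x)=[n]\setminus\bigcup_{h\ne g}Q^h(x),$$

$$a_g(x)=|A_g(x)|/n,\qquad p_\pi(x)=a_1(x)a_2(x)a_3(x).$$

Thus, on input $x$, a variable in $A_g(x)$ can be queried only by trees of color $g$. Cutting a program into trees and grouping the trees at random is the usual first step, as in [4, 5].

**Lemma 1.** *For each $x$ there is a coloring $\pi$ with $p_\pi(x)\ge\gamma$.*

*Proof.* Choose $i_1,i_2,i_3\in[n]$ uniformly and independently, and let $P_g=\{j:i_g\in Q_j(x)\}$. The expectation of $|P_1|+|P_2|+|P_3|$ is at most $3rw/n\le6k$. So this sum exceeds $24k$ with probability at most $1/4$. Two of the sets $P_g$ intersect with probability at most

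$$3r(w/n)^2\le12k^2/r=1/4.$$

If neither event occurs, a uniformly random coloring gives color $g$ to all of $P_g$, for each $g$, with probability at least $3^{-24k}$. In that case $i_g\in A_g(x)$ for all $g$. Consequently $\mathbf E_\pi[p_\pi(x)]\ge\frac12\,3^{-24k}\ge\gamma$. □

Fix a coloring. We call a function $H_g:\{0,1\}^n\to[-1,1]$ **$g$-blind** if $H_g(x)$ is determined by the paths of $x$ in the trees whose color is not $g$. The next lemma is the central step.

**Lemma 2.** *If $H_g$ is $g$-blind for $g=1,2,3$, then for all $f$ and all $m\ge1$,*

$$\big|\mathbf E_x[F(x)H_1(x)H_2(x)H_3(x)\,p_\pi(x)^m]\big|\le U_m(f)^{1/8}.$$

*Proof.* Choose $e_1,e_2,e_3\in[n]^m$ uniformly and independently of each other and of $x$. Say that a sequence *avoids* a set if none of its entries lies in the set. Given $x$, the number $p_\pi(x)^m$ is the probability of the event

$$e_h\text{ avoids }Q^g(x)\quad\text{for all }g\ne h.\tag{3}$$

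Put $z=x+\bar e_1+\bar e_2+\bar e_3$ and $y_g=z+\bar e_g$. Observe that $z,e_1,e_2,e_3$ are again uniform and independent.

The inputs $x$ and $y_g$ differ only at entries of the two sequences $e_h$, $h\ne g$. If both sequences avoid $Q^g(x)$, then $x$ and $y_g$ follow the same path in each tree of color $g$. The same conclusion holds if both avoid $Q^g(y_g)$. Therefore (3) is equivalent to

$$e_h\text{ avoids }Q^g(y_g)\quad\text{for all }g\ne h.\tag{4}$$

Now fix $z$. For $\{g,h,h'\}=\{1,2,3\}$, let $\varphi_g$ be the product of the following three factors:

- the indicator that $e_h$ avoids $Q^{h'}(y_{h'})$;
- the indicator that $e_{h'}$ avoids $Q^h(y_h)$;
- the value of $H_g$ belonging to the paths of $y_h$ in the trees of color $h$ and the paths of $y_{h'}$ in the trees of color $h'$, or $0$ if no single input follows all these paths.

Then $|\varphi_g|\le1$, and $\varphi_g$ does not depend on $e_g$. The product $\varphi_1\varphi_2\varphi_3$ vanishes if (4) fails, and equals $H_1(x)H_2(x)H_3(x)$ if (4) holds. The expectation in the lemma is thus

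$$\mathbf E_z\,\mathbf E_{e_1,e_2,e_3}\big[F(z+\bar e_1+\bar e_2+\bar e_3)\,\varphi_1\varphi_2\varphi_3\big].$$

Apply Lemma 4 for each $z$, and then Jensen's inequality to the average over $z$. □

*Proof of Theorem 1.* Let $f$ be computed by a program of length $kn$ and size $s$. A **trace** is a sequence of nodes $\sigma=(v_0,\dots,v_r)$, where $v_0$ is the start node and $v_r$ is a sink. There are at most $s^r$ traces.

Given $\sigma$, let $T_j$ be the decision tree which runs the program from $v_{j-1}$ for $w$ steps, stopping early at a sink. This tree is defined on all inputs. Let $Y_\sigma$ be the set of inputs on which $T_j$ ends at $v_j$ for every $j$. Since $rw\ge kn$, the sets $Y_\sigma$ partition $\{0,1\}^n$, and $f$ is constant on each of them.

The indicator of $Y_\sigma$ is a product of functions of single paths. For any coloring, it can therefore be written as $H_1H_2H_3$ with $H_g$ being $g$-blind. Lemma 2 gives

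$$\mathbf E_x[\mathbf 1_{Y_\sigma}(x)\,p_\pi(x)^m]\le U_m(f)^{1/8}.$$

Sum this over all traces and all $3^r$ colorings. By Lemma 1,

$$\gamma^m\le(3s)^r\,U_m(f)^{1/8}.\tag{5}$$

Choose $m=\lceil48k\log(3s)\rceil$. Then $(3s)^r\le2^{km}$, so (5) yields $U_m(f)\ge2^{-328km}$. Moreover, $m\le126k\log s\le2^{-3000k}n$, so (2) applies to a truly random function. The advantage is at least

$$\tfrac12\big(2^{-328km}-2^{-1400km}\big)\ge2^{-330km}=s^{-O(k^2)}.$$

If only fair coins are available, step 1 can be carried out in polynomial time up to statistical distance $2^{-n}$, which does not affect the claim. □

The same algorithm achieves polynomial ratio for the model treated in [10], namely polynomial size nondeterministic syntactic read-$k$ programs with $k$ constant. By [7], such a program computes a disjunction of polynomially many conjunctions, each consisting of $r$ functions of at most $w$ variables. If $\Pr[f=1]\ge1/4$, these conjunctions replace the sets $Y_\sigma$, and (5) becomes $\gamma^m/4\le n^{O(1)}U_m(f)^{1/8}$. Otherwise Lemma 2 for trees without queries gives $U_m(f)\ge(\mathbf EF)^8\ge2^{-8}$. A suitable $m=O(\log n)$ works in both cases.

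## 3 Distinguishing versus Lower Bounds

Identify $\mathbf F_2^n$ with the field $\mathbf F_{2^n}$ by any basis. Let $\mathrm{INV}_n(x)$ be any fixed coordinate of $x^{-1}$, where $0^{-1}=0$. This function is computable in polynomial time from a description of the field.

**Theorem 2.** *Let $k\ge1$ and $\delta=2^{-4000k}\ge1/n$. Call $f$ hard if it has correlation at most $2^{-\delta n}$ with every branching program of length $kn$ and size at most $2^{\delta n}$.*

*(a) $\mathrm{INV}_n$ is hard.*

*(b) Every 8-wise independent random function is hard with probability at least $1-2^{-\delta n}$.*

*Proof.* Let $m=\lfloor2^{-3000k}n\rfloor$, so that $m\ge2^{999k}\delta n$. We show that $f$ is hard whenever

$$U_m(f)\le2^{-1100km}.\tag{6}$$

This suffices. For (a), relation (1) and Lemma 5 of the Appendix give

$$U_m(\mathrm{INV}_n)\le2^{-1400km}+24\cdot2^{-n/2},$$

which implies (6). For (b), relation (2) and Markov's inequality show that (6) fails with probability at most $2^{-300km}$.

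Assume (6), and let $P$ be a program of length $kn$ and size $s\le2^{\delta n}$. For an input $x$, we use the trees belonging to the trace $\sigma$ with $x\in Y_\sigma$. The coloring provided by Lemma 1 depends on $x$. We have to select a good coloring in a way which is compatible with Lemma 2, and we do this by sampling.

Let $t=\lfloor m/r\rfloor$, so that $t\ge2^{990k}\delta n$. Choose $t$ independent uniform triples from $[n]^3$. A coloring *separates* a triple $(i_1,i_2,i_3)$ on $x$ if $i_g\in A_g(x)$ for all $g$. For a random triple this has probability $p_\pi(x)$. Let $\pi(x)$ be the lexicographically first coloring which separates the largest number of sampled triples. Call $x$ *bad* if $p_{\pi(x)}(x)<\gamma/8$.

Fix $x$ and apply the Chernoff bounds (12) of the Appendix. The coloring of Lemma 1 separates fewer than $\gamma t/2$ triples with probability at most $e^{-\gamma t/8}$. A coloring with $p_\pi(x)<\gamma/8$ separates at least $\gamma t/2$ triples with probability at most $(e/4)^{\gamma t/2}\le e^{-\gamma t/8}$. By averaging, we can fix a sample for which

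$$\Pr_x[x\text{ is bad}]\le2\cdot3^re^{-\gamma t/8}\le2^{-\delta n-1}.\tag{7}$$

The last step uses $\gamma t/8\ge2^{947k}\delta n$.

The *record* of $x$ is the table of $3tr$ bits stating which sampled variables lie in which sets $Q_j(x)$. It determines $\pi(x)$. Partition the inputs into cells according to trace and record. The number of cells is at most $s^r2^{3tr}\le2^{4m}$.

Fix a cell $Z$, together with its trees and its coloring $\pi$. The program $P$ is constant on $Z$, and the indicator of $Z$ is a product of functions of single paths. The function

$$x\longmapsto\begin{cases}\big(\gamma/(8a_g(x))\big)^m&\text{if }a_g(x)\ge\gamma/8,\\0&\text{otherwise}\end{cases}$$

is $g$-blind, because $A_g(x)$ is determined by the trees of the other two colors.

Let $Z'$ consist of those $x\in Z$ with $a_g(x)\ge\gamma/8$ for all $g$. Apply Lemma 2 to the product of these three functions and the indicator of $Z$. The weight $p_\pi(x)^m$ cancels, and we obtain

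$$\big|\mathbf E_x[F(x)\mathbf 1_{Z'}(x)]\big|\le(8/\gamma)^{3m}\,U_m(f)^{1/8}\le2^{129km}\,2^{-137km}=2^{-8km}.$$

All inputs in $Z\setminus Z'$ are bad. Summing over the cells and using (7), the correlation of $f$ and $P$ is at most

$$2^{4m}2^{-8km}+2^{-\delta n-1}\le2^{-\delta n}.\qquad\square$$

**Corollary 1.** *Let $1\le S\le2^{-4000}n$. Suppose that a randomized program of length $T$ and size $2^S$ computes $\mathrm{INV}_n$ with probability at least $1/2+2^{-S}$, taken over its randomness and a uniform input. Then*

$$T\ge\frac{n\log(n/S)}{8000}.$$

*Proof.* Some deterministic program in the distribution has correlation at least $2^{1-S}$ with $\mathrm{INV}_n$. Put $k=\lfloor\log(n/S)/4000\rfloor\ge1$. Then $\delta n\ge S$, and Theorem 2 implies $T>kn$. □

## 4 Limited Independence at Length O(n log n)

The bound $\Omega(n\log^2n)$ for oblivious programs [3] uses cubes of dimension $\Theta(\log n)$, whereas our cubes have dimension three. One might expect larger cubes to improve Theorem 2 as well. The next theorem shows that independence of polynomially many values cannot give more than a constant factor in the length.

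**Theorem 3.** *There is a constant $c_0\ge1$ such that the following holds for all integers $S,K$ with $\log n\le S\le n/4$ and $2\le K\le2^S$. There are a set $G\subseteq\{0,1\}^n$ with $|G|\ge(1-2^{-S})2^n$ and a random branching program of size at most $2^{c_0S}$ and length at most*

$$41\,n\,\lceil\log(Kn/S)\rceil$$

*whose values on $G$ are $K$-wise independent.*

If we replace the values outside $G$ by independent unbiased bits, we get a $K$-wise independent function on $\{0,1\}^n$. It always agrees with the program on at least a $1-2^{-S}$ fraction of the inputs.

The proof uses two known ideas. Independence is derived from a unique neighbor property, as in *Siegel's* hash functions [15]. Expansion is obtained by passing to a minimal set which satisfies a size dependent density condition, in the spirit of *Komlós* and *Szemerédi* [9].

*Proof.* Put $\ell=\lceil\log(Kn/S)\rceil\ge3$ and

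$$d=\lceil S/\ell\rceil,\qquad T=40\ell n,\qquad W=K^2T.$$

Observe that $en/d\le e\ell n/S\le2^{2\ell}$. So at most $(en/d)^d\le2^{2\ell d}$ vectors have weight at most $d$. By a union bound over these vectors, there is a linear map

$$h:\mathbf F_2^n\to\mathbf F_2^{2\ell d+1}$$

whose kernel contains no nonzero vector of weight at most $d$. Fix such a map. We call a nonempty set $X$ of inputs **admissible** if $|X|\le K$ and $h$ is constant on $X$.

**The program.** Take a graph with layers $0,\dots,T$ of $W$ nodes each. Every node outside the last layer queries a uniformly random variable, and each of its two edges leads to a uniformly random node of the next layer. All choices are independent. An input $x$ determines a path from the first node of layer $0$. We say that $x$ *visits* the nodes of this path in layers $0,\dots,T-1$.

Choose independent unbiased bits $b(\eta,v)$ for all values $\eta$ of $h$ and all nodes $v$. The program computes $h(x)$ in one pass, follows the path of $x$, and outputs

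$$\bigoplus_{v\text{ visited by }x}b(h(x),v).$$

While following the path it stores $h(x)$, the current node and one parity bit. Its length is $n+T\le41\ell n$. Since $\ell d\le S+\ell=O(S)$, its size is $2^{O(S)}$.

We will fix the graph and a set $G$ such that every admissible $X\subseteq G$ has a node visited by exactly one member of $X$. This proves the theorem, with the bits $b$ as the only randomness. Indeed, take any nonempty set of at most $K$ inputs from $G$, and apply the property to those of its members which have one given value of $h$. Some bit $b(\eta,v)$ then occurs exactly once in the sum of all the outputs, so this sum is unbiased. Bits all of whose nonempty sums are unbiased are independent and unbiased.

**Minimal obstructions.** Let $N(X)$ be the number of nodes visited by members of $X$, divided by $n$. For $1\le u\le K$ put

$$\Phi(u)=10\ell+20\ell u+6u\ln(K/u).$$

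Call an admissible set $X$ **crowded** if $N(X)\le\Phi(|X|)$. Call it **critical** if it is crowded and has no crowded proper subset.

If no node is visited by exactly one member of $X$, then $N(X)\le20\ell|X|$. In this case $X$ is crowded and contains a critical set. We therefore define $G$ as the set of inputs which lie in no critical set. It remains to show that each fixed input lies outside $G$ with probability at most $2^{-S}$ over the choice of the graph.

A single input is not crowded, as $N(\{x\})=40\ell$ and $\Phi(1)\le36\ell$. Let $X$ be critical and $u=|X|\ge2$. Consider a partition of $X$ into nonempty sets $X'$ and $X''$ of sizes $a$ and $u-a$. The number of nodes visited by both sets, divided by $n$, equals $N(X')+N(X'')-N(X)$. By minimality, this is at least

$$\Phi(a)+\Phi(u-a)-\Phi(u)=10\ell+6a\ln\frac ua+6(u-a)\ln\frac u{u-a}\ \ge\ 10\ell+6\ln\binom ua.\tag{8}$$

Let $I(X)$ be the set of coordinates which are not constant on $X$. Each $i\in I(X)$ partitions $X$ into two parts, of sizes $a_i$ and $u-a_i$. For a visited node $v$, let $q_v$ be the fraction of the $n$ coordinates which are not constant on the members of $X$ visiting $v$. Counting pairs of a node and a coordinate, we get from (8)

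$$\sum_vq_v\ \ge\ \sum_{i\in I(X)}\Big(10\ell+6\ln\binom u{a_i}\Big).\tag{9}$$

**The probability that a given set is critical.** Fix an admissible set $X$ of size $u\ge2$ and expose the graph layer by layer.

A visited node $v$ is a *split* if the members of $X$ visiting it use both of its edges. Conditionally on the earlier layers, these events are independent for the nodes of a layer and have probabilities $q_v$. Observe that

$$\mathbf E\big[e^{q_v/2}\,2^{-[v\text{ is a split}]}\big]=e^{q_v/2}(1-q_v/2)\le1.$$

Next expose the endpoints of the used edges of the layer, one at a time. There are at most $K$ such edges. An edge is a *merge* if its endpoint equals an earlier one, which has conditional probability at most $K/W$. Multiplying the conditional bounds over all layers gives

$$\mathbf E\Big[e^{\sum_vq_v/2}\;2^{\#\text{merges}-\#\text{splits}}\Big]\le(1+K/W)^{KT}\le e.$$

The members of $X$ occupy one node in layer $0$ and at most $u$ nodes in layer $T$. Hence $\#\text{splits}-\#\text{merges}\le u-1$, and

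$$\mathbf E\big[e^{\sum_vq_v/2}\big]\le e\,2^{u-1}.\tag{10}$$

At least $u-1$ members of $X$ differ from a fixed coordinatewise majority vector of $X$. Thus $\sum_{i\in I(X)}\min(a_i,u-a_i)\ge u-1$. Since $\binom ua\ge2^{\min(a,u-a)}$, it follows that

$$2^{u-1}\le\prod_{i\in I(X)}\binom u{a_i}.$$

Together with (9), (10) and Markov's inequality, this gives

$$\Pr[X\text{ is critical}]\le e\prod_{i\in I(X)}e^{-5\ell}\binom u{a_i}^{-2}.\tag{11}$$

**The union bound.** Fix an input $x^*$ and a size $u$. List a set $X\ni x^*$ with $x^*$ first. The list is specified by $I(X)$ and, for each $i\in I(X)$, by the nonempty set of members which differ from $x^*$ at $i$. For each such coordinate, the sum of the binomial weights in (11) over all choices is

$$\sum_{a=1}^{u-1}\binom{u-1}a\binom ua^{-2}\le\sum_{a=1}^{u-1}\binom ua^{-1}\le1.$$

By the choice of $h$, every admissible set with at least two members has $|I(X)|\ge d$. For $j\ge d$ we have $\binom nj\le(en/d)^j\le2^{2\ell j}$. Summing also over $u$, we obtain

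$$\Pr[x^*\notin G]\le eK\sum_{j\ge d}\binom nje^{-5\ell j}\le2eK\,2^{-3\ell d}\le2^{2\ell-3\ell d}\le2^{-S}.$$

Hence some graph satisfies $|G|\ge(1-2^{-S})2^n$. □

**Corollary 2.** *There is a constant $\epsilon>0$ such that the following holds for every constant $A\ge1$. Let $S,K$ be integers and $\alpha$ a real number with*

$$\log n\le S\le\epsilon n,\qquad 8\le K\le\min\{2^S,(n/S)^A\},\qquad \tfrac12+2^{-S}\le\alpha\le1-2^{-S}.$$

*Let $T$ be the least length for which some $K$-wise independent random function always agrees, on at least an $\alpha$ fraction of the inputs, with a program of length $T$ and size at most $2^{c_0S}$. Then*

$$T=\Theta(n\log(n/S)).$$

*Proof.* The upper bound follows from Theorem 3, as $\log(Kn/S)\le(A+1)\log(n/S)$. For the lower bound put $k=\lfloor\log(n/(c_0S))/4000\rfloor$. For small enough $\epsilon$, this is a positive integer of order $\log(n/S)$, and $\delta n\ge c_0S$. By Theorem 2(b), with positive probability the function agrees with no program of length $kn$ and size $2^{c_0S}$ on more than a $1/2+2^{-S-1}$ fraction of the inputs. □

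## 5 Final Discussion: Natural Proofs and Open Problems

Krause and Lucks obtained their distinguishing algorithms from known lower bound methods, and asked whether distinguishers can be easier to find than lower bounds. In our case the distinguisher has the shorter analysis, and the improved tradeoff is derived from it.

Theorem 3 also limits further progress. Consider a lower bound argument which applies to typical members of every $K$-wise independent family and tolerates errors on a $2^{-S}$ fraction of the inputs. At size $2^{c_0S}$, such an argument cannot go beyond length $O(n\log(Kn/S))$. For the $AC^0$-natural proofs of *Razborov* and *Rudich* [14], this has the following consequence. We regard functions as truth tables of length $N=2^n$.

**Corollary 3.** *For all constants $a,D\ge1$ there is a constant $C$ such that the following holds for large $n$. Suppose that an unbounded fan-in AND/OR/NOT circuit of depth $D$ and size $N^a$ accepts at least an $N^{-a}$ fraction of all truth tables. Then it accepts a function which agrees, on at least a $1-1/n$ fraction of the inputs, with a branching program of size $n^C$ and length $Cn\log n$.*

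*Proof.* *Braverman* [8] proved that every $(\log(M/\varepsilon))^{O(D^2)}$-wise independent distribution fools circuits of depth $D$ and size $M$ with error at most $\varepsilon$. For $M=N^a$ and $\varepsilon=N^{-a}/2$, some $K=n^{O(1)}$ with $K\ge n$ suffices. Apply Theorem 3 with $S=\lceil\log K\rceil$. The circuit accepts the resulting $K$-wise independent function with positive probability. □

Several questions remain open. Theorem 3 is a statistical statement with an exceptional set of inputs. It does not provide a PRFG, and it does not show that the length bound in Theorem 1 is optimal for arbitrary distinguishing algorithms. Is there a PRFG with programs of length $O(n\log n)$? Can a method which uses correctness on all inputs prove a bound of order $n\log^2n$ for Boolean variables?

Finally, Lemma 2 needs each tree to have a unique path on each input, so it does not cover general nondeterministic programs. An exponential lower bound for Boolean nondeterministic semantic read-once programs has recently been given in [17]. We do not know whether Theorem 1 extends to nondeterministic programs of length $cn\log n$.

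## 6 Appendix

### 6.1 Probability Estimations

We use the following Chernoff bounds. If $B$ is binomially distributed with mean $\mu$, and $y>\mu$, then

$$\Pr[B\le\mu/2]\le e^{-\mu/8},\qquad\Pr[B\ge y]\le(e\mu/y)^y.\tag{12}$$

**Lemma 3.** *Let $1\le m\le n/2$ and let $e$ be uniform in $[n]^m$. Then $\Pr[\bar e=v]\le(8m/n)^{m/2}$ for every $v\in\mathbf F_2^n$. Consequently, $D_1,D_2,D_3$ are linearly dependent with probability at most $7(8m/n)^{m/2}$.*

*Proof.* We may assume that $v$ has weight at most $m$. Call a position of $e$ *old* if its entry lies in the support of $v$ or equals an earlier entry. Given the earlier entries, a position is old with probability at most $2m/n$.

If $\bar e=v$, each value outside the support of $v$ occurs an even number of times, so at least $m/2$ positions are old. A union bound over the sets of positions gives the bound $2^m(2m/n)^{m/2}$. For the last claim, consider each of the seven nonempty sums of the $D_g$, and condition on all but one of the sequences occurring in it. □

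The next lemma is the Cauchy-Schwarz estimation of [3]; see also [13, 16].

**Lemma 4.** *Let $e_1,e_2,e_3$ be independent random variables with finite ranges, and let $\Psi,\varphi_1,\varphi_2,\varphi_3$ be real functions of them. Suppose that $|\varphi_g|\le1$ and that $\varphi_g$ does not depend on $e_g$. Then*

$$|\mathbf E[\Psi\varphi_1\varphi_2\varphi_3]|^8\le\mathbf E\prod_{\omega\in\{0,1\}^3}\Psi(e_1^{\omega_1},e_2^{\omega_2},e_3^{\omega_3}),$$

*where the $e_g^0,e_g^1$ are independent copies of the $e_g$.*

*Proof.* Since $\varphi_1$ does not depend on $e_1$,

$$|\mathbf E[\Psi\varphi_1\varphi_2\varphi_3]|^2\le\mathbf E_{e_2,e_3}\big(\mathbf E_{e_1}[\Psi\varphi_2\varphi_3]\big)^2=\mathbf E[\Psi'\varphi_2'\varphi_3'].$$

Here a prime denotes the product of the values at $e_1^0$ and $e_1^1$. The function $\varphi_2'$ is bounded by $1$ and does not depend on $e_2$. The same step therefore removes it and doubles $e_2$. A third step removes the remaining factor and doubles $e_3$. □

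### 6.2 Third Derivatives of the Inverse

Let $\chi(y)=(-1)^{\mathrm{Tr}(y)}$ on $\mathbf F_{2^n}$. We use Weil's bound for Kloosterman sums [12, Theorem 5.45]: if $a,b\in\mathbf F_{2^n}$ are not both zero, then

$$\Big|\sum_{y\ne0}\chi(by+a/y)\Big|\le2\cdot2^{n/2}.$$

**Lemma 5.** *Let $F=(-1)^{\mathrm{INV}_n}$. For every three-dimensional $\mathbf F_2$-subspace $V$ of $\mathbf F_{2^n}$,*

$$\Big|\mathbf E_z\prod_{v\in V}F(z+v)\Big|\le24\cdot2^{-n/2}.$$

*Proof.* There is some $\lambda\ne0$ with $F(x)=\chi(\lambda x^{-1})$. The polynomial $L(Z)=\prod_{v\in V}(Z+v)$ is additive with kernel $V$. Its derivative is the nonzero constant $\beta=\prod_{v\in V\setminus\{0\}}v$. For $z\notin V$ we have

$$\sum_{v\in V}(z+v)^{-1}=L'(z)/L(z)=\beta/L(z).$$

The image $M$ of $L$ has codimension three, and each of its elements has eight preimages. Let $M^\perp$ be its orthogonal complement with respect to the trace form. Then

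$$\sum_{z\notin V}\chi\big(\lambda\beta/L(z)\big)=8\sum_{y\in M\setminus\{0\}}\chi(\lambda\beta/y)=\sum_{b\in M^\perp}\sum_{y\ne0}\chi(by+\lambda\beta/y).$$

As $|M^\perp|=8$, the absolute value of this sum is at most $16\cdot2^{n/2}$. The points $z\in V$ contribute at most $8$. Dividing by $2^n$ proves the lemma. □
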